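# Optimal Measure-and-Prepare and Coherent Conversion of Smooth Constant-Rank State Families at Every Linear Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ copies of an unknown quantum state must be turned into $RN$ copies of a target that depends on it. We determine the limiting optimal worst-case fidelity at every rate $R>0$, for smooth compact families of finite-dimensional, constant-rank states in which the input is an embedding of the parameter space. We do this for arbitrary channels, for channels with positive partial transpose, and for measure-and-prepare channels. Each answer is a single-copy matrix optimization, and the three differ only in their matrix inequalities. The main step shows that Gaussian channels are optimal within each class for faithful multimode Gaussian shift models with a Gaussian prior. When the spectra are known and the common eigenbasis is unknown, the fidelity is an explicit product over pairs of eigenvalues. We also explain why, for qubits, reversing a state is as costly as measuring it. For D-invariant inputs with two parameters, the vanishing-error measure-and-prepare rate is the smaller of the direct and reversed rates. With four parameters it can be lower by a factor approaching two, and no D-invariant input gives a larger gap.

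---

What is gained by not measuring a quantum state? One way to decide is to fix a conversion task and compare the best quantum processor with the best device that measures its input and then prepares an output.

Kazi and Marvian [1] made this comparison for mixed qubits with an unknown Bloch direction. They found the largest rates at which concentration, dilution, measure-and-prepare conversion and wrong-way conversion (reversal of the Bloch vector) are possible with vanishing error. All four are ratios of eigenvalues of the complex right-logarithmic-derivative (RLD) Fisher information matrix. Yamaguchi and Tajima [2] found the vanishing-error rate of covariant channels for arbitrary finite-dimensional states and compact Lie groups.

A vanishing-error rate locates only the point at which errors begin. It is often zero, as it is for distilling a pure state from full-rank copies, or for measuring and re-preparing a pure state.

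*Question 1:* For a general input family and a general target family, what fidelity can be reached at an arbitrary rate, with and without the measure-and-prepare restriction?

Answers are known for highly symmetric families. They include pure-state cloning [3], purification [4,5], the cloning, purification and dilution of mixed qubits or thermal modes [6], and, recently, the cloning of mixed qudits [7]. Measure-and-prepare benchmarks are known for coherent, squeezed and displaced thermal states and for qubit ensembles [8]. We know of no earlier answer for general families.

Large ensembles behave like Gaussian systems, but this does not make the best channel Gaussian. For instance, when clones of a coherent state are tested one at a time, a non-Gaussian cloner beats every Gaussian one [9].

The qubit results of Ref. [1] also contain a coincidence: the wrong-way rate equals the measure-and-prepare rate.

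*Question 2:* If a conversion is possible both directly and with the target reversed, is it always possible by measuring?

In this Letter, we answer both questions under the regularity assumptions stated next.

*Setting.* Let $\Theta$ be a compact subset of an $\ell$-dimensional smooth manifold, equal to the closure of its interior. Let $\rho_\theta$ and $\sigma_\theta$ be smooth families of finite-dimensional states, defined on a neighborhood of $\Theta$. Throughout, we assume:

**(A)** Each family has constant rank. On $\Theta$, the map $\theta\mapsto\rho_\theta$ is injective and has injective differential.

Eigenvalues may be degenerate, may cross, and may be unknown.

We consider three classes $\mathcal C$ of channels:

- **ALL** contains every channel.
- **PPT** contains the channels that remain completely positive when the output is transposed.
- **MP** contains the measure-and-prepare channels $X\mapsto\int\mathrm{Tr}[M(dx)X]\,\tau_x$.

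With $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, define

$$
F_{\mathcal C}(N,M)=\sup_{\Lambda\in\mathcal C}\ \min_{\theta\in\Theta}F\big(\Lambda(\rho_\theta^{\otimes N}),\sigma_\theta^{\otimes M}\big).
$$

This setting includes the resource theory of asymmetry for a compact Lie group $G$, provided that the stabilizer $G_\rho$ of the input also fixes the target. One takes $\Theta=G/G_\rho$, and twirling makes the channel covariant without changing its class.

*Single-copy data.* Fix $\theta$, and let $P$ project onto the support of $\rho_\theta$. Choose a basis $X_a$ of the real space

$$
\mathcal X=\{X=X^\dagger:\ \mathrm{Tr}\,\rho_\theta X=0,\ \ (1-P)X(1-P)=0\},
$$

and set

$$
\Gamma_{ab}=\mathrm{Tr}\,\rho_\theta X_aX_b,\qquad A_{a\mu}=\mathrm{Tr}\,X_a\,\partial_\mu\rho_\theta .
$$

Then $\Gamma\ge0$ and $\mathrm{Re}\,\Gamma>0$, and $A$ is real and injective. For full-rank states, $A^T\Gamma^{-1}A$ is the complex conjugate of the RLD matrix. Let $\Sigma$ and $B$ be the corresponding matrices for $\sigma_\theta$.

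Write $\mathcal G(m,\Gamma)$ for the Gaussian state of variables $Y_a$ that has mean $m$ and complex covariance $\Gamma$. Thus $[Y_a,Y_b]=2i\,\mathrm{Im}\,\Gamma_{ab}$, and the kernel of $\mathrm{Im}\,\Gamma$ describes classical variables. For $\mathrm{Im}\,\Omega=\mathrm{Im}\,\Sigma$, let

$$
f(\Omega,\Sigma)=F\big(\mathcal G(0,\Omega),\mathcal G(0,\Sigma)\big).
$$

This function is explicit: the bosonic case is computed in Ref. [10], and classical variables add a Gaussian integral.

Let $K$ be real, and let $\Omega$ be Hermitian with $\mathrm{Re}\,\Omega>0$ and $\mathrm{Im}\,\Omega=\mathrm{Im}\,\Sigma$. We call $(K,\Omega)$ *admissible* for $\mathcal C$ if it satisfies the condition in Table I.

| Class | Condition |
|---|---|
| ALL | $K\Gamma K^T\le\Omega$ |
| PPT | $K\Gamma K^T\le\Omega$ and $K\Gamma K^T\le\overline\Omega$ |
| MP | $K\Gamma K^T\le W\le\Omega$ for some real symmetric $W$ |

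*Table I. Admissibility conditions. The bar denotes complex conjugation.*

*The optimal fidelity.* Define

$$
\mathcal F_{\mathcal C}(\theta,R)=\max\big\{f(\Omega,\Sigma):\ (K,\Omega)\text{ admissible for }\mathcal C,\ \ KA=\sqrt R\,B\big\}.\tag{1}
$$

**Theorem 1.** *Assume (A), and let $\mathcal C$ be ALL, PPT or MP. If $M/N\to R\in(0,\infty)$, then*

$$
\lim_{N\to\infty}F_{\mathcal C}(N,M)=\inf_{\theta\in\Theta}\mathcal F_{\mathcal C}(\theta,R).
$$

This answers Question 1. For a group orbit, all $\theta$ give the same value.

*Optimal protocols.* The limit is attained in three steps.

**(i) Extraction.** Estimate $\theta$ roughly from a small fraction of the copies. Transfer the fluctuations of the remaining copies to a Gaussian system.

**(ii) Linear processing.** Apply the Gaussian channel given by a maximizer of Eq. (1). For MP, this means measuring the linear combinations specified by $K$, with outcome covariance $W$, and preparing a Gaussian state centered on the outcome.

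**(iii) Reconstruction.** Transfer the result to $M$ copies of the target system.

Steps (i) and (iii) are a form of quantum local asymptotic normality [2,11]. The difficulty is to show that nothing beats step (ii).

*Gaussian optimality.* Consider the Gaussian shift models $G_u=\mathcal G(Au,\Gamma)$ and $H_u=\mathcal G(Bu,\Sigma)$, where $u\in\mathbb R^\ell$. Let $\pi_s$ be the centered normal law with covariance $s^2I$, and set

$$
\Phi_s=\sup_{\Lambda\in\mathcal C}\int F\big(\Lambda(G_u),H_u\big)\,\pi_s(du).\tag{2}
$$

**Theorem 2.** *Suppose that both models are bosonic ($\mathrm{Im}\,\Gamma$ and $\mathrm{Im}\,\Sigma$ are invertible) and faithful ($\Gamma,\Sigma>0$). For each of the three classes and each $s>0$, the supremum in Eq. (2) is attained by the Gaussian channel of an admissible pair.*

No phase symmetry is assumed, and the number of modes is any finite number. The proof uses the doubling method of Lieb and of Geng and Nair [12]. We show that Eq. (2) is multiplicative within each class and that the optimal output is unique. Two copies of this output must then be invariant under a beam splitter, which forces it to be Gaussian.

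*Unknown eigenbasis.* For unitary orbits, Eq. (1) can be solved completely.

**Theorem 3.** *Let $\rho_U=U\,\mathrm{diag}(p)\,U^\dagger$ and $\sigma_U=U\,\mathrm{diag}(q)\,U^\dagger$ with $U\in\mathrm U(d)$. Here $p$ and $q$ are probability vectors such that $p_i=p_j$ implies $q_i=q_j$. If $M/N\to R\in(0,\infty)$, then*

$$
F_{\mathcal C}(N,M)\to\prod_{i<j:\ q_i\ne q_j}\frac{\sqrt{q_i(q_i+e_{ij})}+\sqrt{q_j(q_j+e_{ij})}}{q_i+q_j+e_{ij}},
$$

*where, with $r_{ij}=R\,(q_i-q_j)^2/(p_i-p_j)^2$,*

$$
e_{ij}=\begin{cases}\max\{0,\ r_{ij}p_i-q_i,\ r_{ij}p_j-q_j\}&\text{for ALL},\\[2pt]\max\{0,\ r_{ij}\max(p_i,p_j)-\min(q_i,q_j)\}&\text{for PPT and MP}.\end{cases}
$$

For $d=2$, the condition $e_{12}=0$ returns the four rates of Ref. [1]. For a pure qubit target, the first line gives the purification curve of Keyl and Werner [4]. The cloning case $p=q$ of the first line overlaps with Ref. [7].

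If $q$ is ordered oppositely to $p$, the two lines agree. Measuring is then optimal at every rate, in every dimension.

*Wrong-way conversion.* Let $R_{\mathcal C}$ be the supremum of the rates at which $F_{\mathcal C}\to1$. Let $R_{\rm WW}$ be $R_{\rm ALL}$ for the complex-conjugate target $\overline{\sigma_\theta}$. For a qubit, conjugation is Bloch reversal up to a fixed unitary.

Following Holevo [13], we call the input *D-invariant* if at every $\theta$ some basis gives $\Gamma=\Gamma_0\oplus\Gamma_1$ and $A=\binom{A_0}{0}$, with $A_0$ invertible. The orbits in Theorem 3 have this property.

**Theorem 4.** *Under (A),*

$$
\tfrac12R_{\rm PPT}\le R_{\rm MP}\le R_{\rm PPT}\le\min\{R_{\rm ALL},R_{\rm WW}\}.
$$

*If the input is D-invariant, the last inequality is an equality. If also $\ell\le2$, then $R_{\rm MP}=\min\{R_{\rm ALL},R_{\rm WW}\}$. There are full-rank two-qubit families with D-invariant input and $\ell=4$ for which $R_{\rm MP}/R_{\rm PPT}$ is arbitrarily close to $1/2$.*

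For full-rank families with D-invariant input, the conditions at each $\theta$ can be read off from the RLD matrices:

- Direct conversion requires $R\cdot\mathrm{RLD}_{\rm out}\le\mathrm{RLD}_{\rm in}$.
- Wrong-way conversion requires $R\cdot\overline{\mathrm{RLD}_{\rm out}}\le\mathrm{RLD}_{\rm in}$.
- Measure-and-prepare conversion requires a *real* matrix between $R\cdot\mathrm{RLD}_{\rm out}$ and $\mathrm{RLD}_{\rm in}$. Its lower bound is the one in Matsumoto's reverse estimation [14].

The answer to Question 2 is therefore no. The qubit coincidence has the same origin as the separability of two-mode PPT Gaussian states. Its failure corresponds to Gaussian bound entanglement [15].

*Conclusion.* Under (A), two pairs of single-copy matrices determine the whole rate–fidelity curve, both for coherent processing and for measurement. They also show that PPT channels, which have zero quantum capacity, can nearly double the vanishing-error rate of every measurement strategy.

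The results concern the joint fidelity of all outputs, at fixed local dimension. We do not determine the optimal nonzero trace distance or the speed of convergence, and we make no claim about gate complexity.

---

# Supplementary Material

- Appendix A collects facts about Gaussian states and channels.
- Appendix B proves Theorem 2 and takes the limit of a wide prior.
- Appendix C constructs the extraction and reconstruction channels.
- Appendices D, E and F prove Theorems 1, 3 and 4.

We use monotonicity and concavity of the fidelity, and the bound $|F(\rho,\sigma)-F(\rho',\sigma)|\le\|\rho-\rho'\|_1^{1/2}$. Each class of channels is convex, contains MP, and is closed under tensor products. Each is also closed under composition with arbitrary channels on either side.

## Appendix A: Gaussian States and Channels

After a real linear change of variables, $\mathcal G(m,\Gamma)$ is a product of a classical normal density and displaced thermal states. For fixed $\mathrm{Im}\,\Gamma$, it is continuous in trace norm on the set where $\mathrm{Re}\,\Gamma>0$. We need four further facts.

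**(G1) Channels.** An admissible pair defines a channel in $\mathcal C$ that maps $\mathcal G(m,\Gamma)$ to $\mathcal G(Km,\Omega)$ for every $m$.

Its output variables are $KX+\Xi$. Here $X$ denotes the input variables, and $\Xi$ is an independent centered Gaussian system with complex covariance $\Omega-K\Gamma K^T$. Transposing the output gives the same construction with $\overline\Omega$ in place of $\Omega$, which proves the PPT case. In the MP case, apply the construction twice, passing through a classical variable of covariance $W$ (compare Ref. [16]).

**(G2) Displacements [10].** For bosonic systems, with $\delta=m-m'$,

$$
F\big(\mathcal G(m,\Omega),\mathcal G(m',\Sigma)\big)=f(\Omega,\Sigma)\exp\!\big[-\tfrac14\delta^T(\mathrm{Re}\,\Omega+\mathrm{Re}\,\Sigma)^{-1}\delta\big].
$$

**(G3) Compactness.** For each $c>0$, the admissible pairs with $f(\Omega,\Sigma)\ge c$ form a compact set.

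Indeed, measuring $\xi\cdot Y$ gives $c^2\le2\sqrt{vv'}/(v+v')$, where $v=\xi^T\Omega\xi$ and $v'=\xi^T\Sigma\xi$. So $\mathrm{Re}\,\Omega$ lies between two fixed positive multiples of $\mathrm{Re}\,\Sigma$. The inequalities in Table I then bound $K$ and $W$.

Since $A$ is injective, the constraints in Eq. (1) can be met by taking $\mathrm{Re}\,\Omega$ large. The maximum therefore exists and is positive.

**(G4) Weak amplification.** Let $\Gamma$ be $n\times n$ and let $g\ge1$. Some channel maps $\mathcal G(m,\Gamma)$ to within $2[1-(2g-1)^{-n/2}]$ of $\mathcal G(\sqrt g\,m,\Gamma)$ in trace norm, for all $m$.

To see this, choose variables with $\mathrm{Re}\,\Gamma=I$, and put $t=2g-1$. Take $K=\sqrt g\,I$ and $\Omega=\Gamma+(t-1)I$. Then $\Omega-g\Gamma=(g-1)\overline\Gamma\ge0$, so (G1) applies.

In normal form, each output mode dominates the desired thermal state times $1/t$. Each classical density dominates the desired one times $t^{-1/2}$. Hence the output dominates the desired state times $t^{-n/2}$, which gives the bound.

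## Appendix B: Gaussian Optimality Within a Class of Channels

### 1. Multiplicativity

An *ensemble* consists of a probability measure $\pi$ on a Euclidean space and two trace-norm continuous families of states $\rho_u,\sigma_u$ on separable Hilbert spaces. Its *value* is

$$
\Phi=\sup_{\Lambda\in\mathcal C}\int F(\Lambda(\rho_u),\sigma_u)\,\pi(du).
$$

The next lemma combines the ideas behind two earlier results. These are the multiplicativity of the accessible fidelity [17] (MP, pure targets) and that of the fidelity of recovery [18] (ALL).

**Lemma 5.** *For each class, the value of a product of two ensembles is the product of their values.*

*Proof.* Product channels give one inequality. For the other, first assume that the ensembles and the dimensions are finite.

Let $\mathcal K$ be the cone of completely positive maps of the given type, without trace preservation. It is closed under composition with completely positive maps on either side.

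Alberti's formula [19] states that

$$
F(\omega,\sigma)=\inf_{Y>0}\tfrac12\big(\mathrm{Tr}\,\omega Y+\mathrm{Tr}\,\sigma Y^{-1}\big)=\inf_{Y>0}\sqrt{\mathrm{Tr}\,\omega Y\;\mathrm{Tr}\,\sigma Y^{-1}}.
$$

The first expression is affine in $\omega$ and convex in $Y$, and the channels in $\mathcal C$ form a compact convex set. By the minimax theorem, for each $\eta>0$ there are $Y_u>0$ such that

$$
a=\max_{\Lambda\in\mathcal C}\sum_u\pi_u\mathrm{Tr}[\Lambda(\rho_u)Y_u],\qquad b=\sum_u\pi_u\mathrm{Tr}[\sigma_uY_u^{-1}]
$$

satisfy $\sqrt{ab}\le(a+b)/2\le\Phi+\eta$.

Any $\Lambda\in\mathcal K$ with $\Lambda^\dagger(1)\le1$ can be completed to a channel in $\mathcal C$ by adding a measure-and-prepare term. So $a$ is also the maximum over these maps. The zero map is strictly feasible, and Lagrange duality gives $\tau\ge0$ with $\mathrm{Tr}\,\tau=a$ and

$$
\sum_u\pi_u\mathrm{Tr}[\Lambda(\rho_u)Y_u]\le\mathrm{Tr}\,\Lambda(\tau)\qquad\text{for all }\Lambda\in\mathcal K.\tag{B1}
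$$

Choose $Y'_v,a',b',\tau'$ in the same way for the second ensemble. Let $\Lambda\in\mathcal C$ act on the product. The maps

$$
X\mapsto\mathrm{Tr}_1[(Y_u\otimes1)\Lambda(\rho_u\otimes X)],\qquad X\mapsto\mathrm{Tr}_2\,\Lambda(X\otimes\tau')
$$

lie in $\mathcal K$. Applying Eq. (B1) to each in turn gives

$$
\sum_{u,v}\pi_u\pi'_v\mathrm{Tr}[\Lambda(\rho_u\otimes\rho'_v)(Y_u\otimes Y'_v)]\le\sum_u\pi_u\mathrm{Tr}[\Lambda(\rho_u\otimes\tau')(Y_u\otimes1)]\le\mathrm{Tr}\,\Lambda(\tau\otimes\tau')=aa'.
$$

By Alberti's formula and Cauchy–Schwarz, the average fidelity of $\Lambda$ is at most $\sqrt{aa'bb'}\le(\Phi+\eta)(\Phi'+\eta)$.

In general, approximate $\rho_u$ and $\sigma_u$ in $L^1(\pi)$, with respect to the trace norm, by simple functions supported on finite-dimensional subspaces. The average fidelities converge uniformly over channels. For the approximating states, a channel can be restricted to those subspaces, or extended from them, without leaving its class or lowering its fidelity. The finite case therefore implies the general one. ∎

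### 2. Uniqueness of the optimal output

**Lemma 6.** *The value of an ensemble is attained. If every $\sigma_u$ is faithful and $\pi$ has full support, all optimal channels give the same states $\Lambda(\rho_u)$.*

*Proof.* Take a maximizing sequence $\Lambda_n$. Pass to a subsequence on which all matrix elements converge. The limit $\Lambda$ is completely positive and trace non-increasing.

Its finite-dimensional compressions lie in $\mathcal K$. Positivity of the partial transpose and separability are preserved under trace-norm limits. So $\Lambda$ is PPT, or entanglement breaking, whenever the $\Lambda_n$ are.

If $\sigma$ has finite rank, $F(\cdot,\sigma)$ depends continuously on finitely many matrix elements. Approximating $\sigma_u$ by such operators gives $F(\Lambda_n(\rho_u),\sigma_u)\to F(\Lambda(\rho_u),\sigma_u)$. Dominated convergence shows that $\Lambda$ attains the value.

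Complete $\Lambda$ to a channel by adding a measure-and-prepare term. This cannot lower the fidelity. The result lies in $\mathcal C$, because entanglement-breaking channels on separable Hilbert spaces are exactly the measure-and-prepare channels [20].

For uniqueness, we show that $F(\cdot,\sigma)$ is strictly concave when $\sigma$ is faithful. Put $Z_k=\sqrt\sigma\,\omega_k\sqrt\sigma$ for $k=1,2$, and let $e_n$ be an eigenbasis of $Z=(Z_1+Z_2)/2$. Then

$$
\mathrm{Tr}\sqrt Z\ \ge\ \tfrac12\sum_{n,k}\langle e_n|Z_k|e_n\rangle^{1/2}\ \ge\ \tfrac12\sum_k\mathrm{Tr}\sqrt{Z_k}.
$$

Equality in the first step forces equal diagonal entries. Equality in the second forces both $Z_k$ to be diagonal. Thus $Z_1=Z_2$, and so $\omega_1=\omega_2$.

Averaging two optimal channels now shows that their outputs agree for almost every $u$. By continuity, they agree for all $u$. ∎

### 3. Proof of Theorem 2

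Let $\Lambda$ be optimal, and write $\omega_u=\Lambda(G_u)$.

*Step 1: the outputs are Gaussian.* By Lemma 5, $\Lambda\otimes\Lambda$ is optimal for two independent copies of the problem.

Put $u_\pm=(u\pm v)/\sqrt2$. A balanced beam splitter on each pair of modes exchanges $G_u\otimes G_v$ with $G_{u_+}\otimes G_{u_-}$. The same holds for $H$, and the prior $\pi_s\otimes\pi_s$ is invariant. Conjugating $\Lambda\otimes\Lambda$ by these beam splitters therefore gives another optimal channel in the same class.

By Lemma 6, the output beam splitter exchanges $\omega_u\otimes\omega_v$ with $\omega_{u_+}\otimes\omega_{u_-}$. For $z=(\xi,u)$, define the continuous function $\chi(z)=\mathrm{Tr}\,\omega_ue^{i\xi\cdot Y}$. We have shown that

$$
\chi(z)\chi(z')=\chi\Big(\frac{z+z'}{\sqrt2}\Big)\chi\Big(\frac{z-z'}{\sqrt2}\Big).
$$

Setting $z'=0$ gives $\chi(z)=\chi(z/\sqrt2)^2$. Since $\chi(0)=1$, the function $\chi$ never vanishes. Its continuous logarithm $\psi$, with $\psi(0)=0$, satisfies

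$$
\psi(z+z')+\psi(z-z')=2\psi(z)+2\psi(z').
$$

Hence $\psi$ is a complex-valued quadratic form. Also, $\psi(0,u)=0$ and $\psi(-\xi,u)=\overline{\psi(\xi,u)}$. Therefore

$$
\omega_u=\mathcal G(Lu,\Omega)
$$

for a real matrix $L$ and a fixed $\Omega$.

*Step 2: the matrix $K$.* Purify each thermal normal mode of $G_0$ by a two-mode squeezed state. Call the purification $\Psi$. Let $X$ be the input variables, and let $X'$ be the reference variables, with complex covariance $\Gamma'$.

Since $G_0$ is faithful, $\Gamma'>0$, and the real matrix $C=\langle XX'^T\rangle$ is invertible. A calculation for one mode shows that

$$
C\,\Gamma'^{-1}C^T=\Gamma.\tag{B2}
$$

The state $(\Lambda\otimes\mathrm{id})(\Psi)$ need not be Gaussian. However, both of its marginals are centered Gaussians, so its second moments are finite. Let $C'=\langle YX'^T\rangle$, which is real, and define $K=C'C^{-1}$.

Given $u$, choose $t$ with $Ct=Au$, and put $v=t^T\Gamma't$. Comparing characteristic functions gives, for real $x$,

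$$
G_{xu}=\mathrm{Tr}_{\rm ref}\big[\Psi\,e^{x\,t\cdot X'-x^2v/2}\big].
$$

Applying $\Lambda$ and taking the mean gives $xLu=\langle Y\,e^{x\,t\cdot X'-x^2v/2}\rangle$. We may differentiate at $x=0$, by Cauchy–Schwarz and the Gaussian tails of $t\cdot X'$. This yields $Lu=C't=KAu$.

*Step 3: admissibility.* The complex covariance of $(\Lambda\otimes\mathrm{id})(\Psi)$ is positive:

$$
\begin{pmatrix}\Omega&C'\\C'^T&\Gamma'\end{pmatrix}\ge0.\tag{B3}
$$

Taking a Schur complement and using Eq. (B2) gives $\Omega\ge K\Gamma K^T$.

If $\Lambda$ is PPT, apply the same argument to the transposed output and the transposed variables. This replaces $\Omega$ by $\overline\Omega$ in Eq. (B3).

If $\Lambda$ is MP, let $m(x)$ be the mean of $Y$ in the prepared state $\tau_x$. Let $W$ be the covariance of the classical random vector $m(x)$ when the input is $G_0$. Then $\Omega-W$ is the average complex covariance of the $\tau_x$, so $W\le\Omega$. The vector $m(x)$ also has cross-covariance $C'$ with $X'$. Thus Eq. (B3) holds with $W$ in place of $\Omega$, and $W\ge K\Gamma K^T$.

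In each case $(K,\Omega)$ is admissible. Its Gaussian channel maps $G_u$ to $\omega_u$, so it is optimal. ∎

### 4. The limit of a wide prior

**Proposition 7.** *Let $G_u=\mathcal G(Au,\Gamma)$ and $H_u=\mathcal G(Bu,\Sigma)$, with $A$ injective. Classical variables and non-faithful states are allowed. Let $\mathcal F$ be the maximum of $f(\Omega,\Sigma)$ over admissible pairs with $KA=B$. Then $\lim_{s\to\infty}\Phi_s=\mathcal F$.*

*Proof.* A maximizing pair has fidelity $\mathcal F$ at every $u$, so $\Phi_s\ge\mathcal F>0$.

First assume that the models are bosonic and faithful. Let $(K_s,\Omega_s)$ be given by Theorem 2, and put $E_s=K_sA-B$. By (G2),

$$
\Phi_s=f(\Omega_s,\Sigma)\,\det\!\Big[I+\tfrac{s^2}{2}E_s^T(\mathrm{Re}\,\Omega_s+\mathrm{Re}\,\Sigma)^{-1}E_s\Big]^{-1/2}.
$$

Both factors are at most one, so both are at least $\mathcal F$. By (G3), the pairs stay in a compact set. The determinant then forces $E_s\to0$. Every limit point is admissible and satisfies $KA=B$, so $\limsup\Phi_s\le\mathcal F$.

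In general, define Gaussian channels $\mathcal E_\varepsilon$ and $\mathcal D$ on each of the two systems. The channel $\mathcal E_\varepsilon$ encodes each classical variable as the mean position of a new mode with position variance $\varepsilon$. It then adds noise of variance $\varepsilon$ to every quadrature. The channel $\mathcal D$ measures the positions of the new modes.

The models $\hat G_u=\mathcal E_\varepsilon(G_u)$ and $\hat H_u=\mathcal E_\varepsilon(H_u)$ are bosonic and faithful. Let $\hat\Phi_s$ and $\hat{\mathcal F}$ be their values. As $\varepsilon\to0$, we have $\mathcal D(\hat G_u)\to G_u$ and $\mathcal D(\hat H_u)\to H_u$ in trace norm, uniformly in $u$.

Replacing $\Lambda$ by $\mathcal E_\varepsilon\Lambda\mathcal D$ shows that $\Phi_s\le\hat\Phi_s+o_\varepsilon(1)$, uniformly in $s$.

Conversely, let $\hat\Lambda$ come from an admissible pair for the encoded models that maps the means correctly. Then $\mathcal D\hat\Lambda\mathcal E_\varepsilon$ comes from an admissible pair with $KA=B$, because the inequalities in Table I are preserved under real congruences. Hence $\hat{\mathcal F}\le\mathcal F+o_\varepsilon(1)$.

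Let $s\to\infty$ and then $\varepsilon\to0$. ∎

## Appendix C: Extraction and Reconstruction

We need local asymptotic normality at moving base points, with degeneracies allowed. Earlier versions treat simple spectra [11] and unitary models [2], so we include a proof. The beam-splitter coupling follows the idea of Guţă, Janssens and Kahn [11].

**Lemma 8.** *Let $\rho_\theta$ be smooth and of constant rank. Fix a chart around $\theta$, and let $\theta_N\to\theta$. Put $\rho_{N,u}=\rho_{\theta_N+u/\sqrt N}$ and $G_u=\mathcal G(Au,\Gamma)$, with $A$ and $\Gamma$ evaluated at $\theta$. There are channels $T_N$ and $S_N$ such that*

$$
\|T_N(\rho_{N,u}^{\otimes N})-G_u\|_1\to0,\qquad\|S_N(G_u)-\rho_{N,u}^{\otimes N}\|_1\to0,
$$

*uniformly for bounded $u$.*

*Proof.* Write $\rho=\rho_\theta=\sum_ip_i|i\rangle\langle i|$. Regard a matrix $x$ as a vector in the Hilbert–Schmidt space $\mathfrak h$. It purifies $xx^\dagger$: left multiplication acts on the system, and right multiplication acts on the reference.

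Put $a=\sqrt\rho$, $a_N=\sqrt{\rho_{N,0}}$ and $a_{N,u}=\sqrt{\rho_{N,u}}$. Constant rank makes the square root smooth. Hence

$$
\sqrt N\,(a_{N,u}-a_N)\to v,\qquad av+va=u\cdot\partial\rho,
$$

where $v$ is Hermitian and has zero block on $\ker\rho$.

*Step 1: embedding in Fock space.* Use the Holstein–Primakoff identification of $\mathrm{Sym}^N\mathfrak h$ with the sectors of at most $N$ particles in the Fock space over $a_N^\perp$. Identify $a_N^\perp$ with $a^\perp$ by unitaries tending to the identity. Then $a_N^{\otimes N}$ is the vacuum $|\mathrm{vac}\rangle$. Let $b$ and $b^\dagger$ be the annihilation and creation operators. We use two facts.

First, let $w_N$ be unit vectors with $\langle a_N,w_N\rangle>0$ and $\sqrt N(w_N-a_N)\to w$. Then $w_N^{\otimes N}$ converges to the coherent vector $e(w)$. Indeed, its $k$-particle component is

$$
\binom Nk^{1/2}\langle a_N,w_N\rangle^{N-k}(w_N^\perp)^{\otimes k}\ \longrightarrow\ \frac{e^{-\|w\|^2/2}}{\sqrt{k!}}\,w^{\otimes k}.
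$$

Second, let $O$ be an operator on $\mathfrak h$ with $\langle a,Oa\rangle=0$, and put $O'=O-\langle a_N,Oa_N\rangle$. Its *fluctuation operator* $N^{-1/2}\sum_{k=1}^NO'_k$ acts as

$$
b^\dagger(O'a_N)\sqrt{1-\hat n/N}+\sqrt{1-\hat n/N}\;b(O'^\dagger a_N)+N^{-1/2}D_N .
$$

Here $\hat n$ is the particle number, and $D_N$ is the second quantization of $O'$ compressed to $a_N^\perp$. On finite-particle vectors, this converges to $b^\dagger(Oa)+b(O^\dagger a)$. We extend all such operators by zero to the whole Fock space.

Finite-particle vectors form a core for Hermitian operators of degree at most two in $b,b^\dagger$. Convergence on a common core implies strong resolvent convergence. This in turn implies strong convergence of the generated unitaries, and of the spectral projections of intervals whose endpoints are not eigenvalues of the limit [21].

*Step 2: the quantum modes.* Write $v=v^c+v^q$, where $v^c$ is block diagonal for the eigenspaces of $\rho$ and $v^q$ is block off-diagonal. Then $e(v)=e(v^c)\otimes e(v^q)$.

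For each pair with $p_i>p_j$, consider left multiplication by $|i\rangle\langle j|/\sqrt{p_i-p_j}$ and right multiplication by its adjoint. With $b_{kl}=b(|k\rangle\langle l|)$, their fluctuation operators $\alpha_N$ and $\alpha'_N$ converge to

$$
\alpha=\frac{\sqrt{p_i}\,b_{ji}+\sqrt{p_j}\,b_{ij}^\dagger}{\sqrt{p_i-p_j}},\qquad\alpha'=\frac{\sqrt{p_i}\,b_{ij}+\sqrt{p_j}\,b_{ji}^\dagger}{\sqrt{p_i-p_j}}.
$$

These are annihilation operators of two independent modes, and $|\mathrm{vac}\rangle$ is a two-mode squeezed state for them. In $e(v^q)$, the mode $\alpha$ is displaced thermal. Its mean is $(u\cdot\partial\rho)_{ji}/\sqrt{p_i-p_j}$, and its thermal occupation is $p_j/(p_i-p_j)$. The joint state of all the $\alpha$ modes is therefore the bosonic factor $G_u^q$ of $G_u$.

Add ancillary modes $\beta,\beta'$ in the same two-mode squeezed states. Define

$$
U_N=\exp\Big[\frac\pi2\sum_{p_i>p_j}(\beta^\dagger\alpha_N-\alpha_N^\dagger\beta)\Big],
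$$

and define $U'_N$ in the same way with primes. By Step 1, $U_NU'_N$ converges strongly to the swap of $(\alpha,\alpha')$ with $(\beta,\beta')$, up to a parity that fixes the squeezed states.

Let $w_{N,u}$ be the normalization of $a_N+v^c/\sqrt N$, so that $w_{N,u}^{\otimes N}\to e(v^c)$. Let $\kappa_{N,u}$ be the system marginal of $w_{N,u}^{\otimes N}$. Up to a phase and a vanishing error, $U_NU_N'$ maps $a_{N,u}^{\otimes N}$ and the ancillas to $w_{N,u}^{\otimes N}\otimes e(v^q)$.

Tracing out the reference and the $\beta'$ modes removes $U'_N$, and gives

$$
\big\|U_N(\rho_{N,u}^{\otimes N}\otimes G_0^q)U_N^\dagger-\kappa_{N,u}\otimes G_u^q\big\|_1\to0.\tag{C1}
$$

Since $U_N$ is unitary, Eq. (C1) gives channels in both directions. It remains to exchange $\kappa_{N,u}$ with the classical factor of $G_u$.

*Step 3: the classical variables.* Let $X_1,\dots,X_n$ be a basis of $\{X\in\mathcal X:[X,\rho]=0\}$ with $\mathrm{Tr}\,\rho X_kX_l=\delta_{kl}$. Put $m_l=\mathrm{Tr}\,X_l\,(u\cdot\partial\rho)$. The classical factor of $G_u$ is the normal law $\gamma_u$ with mean $m$ and identity covariance. Its density relative to $\gamma_0$ is $y_u(x)=e^{m\cdot x-|m|^2/2}$.

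Because $X_la=aX_l$, left and right multiplication by $X_l$ have the same limiting fluctuation operator $\varphi_l$. The $\varphi_l$ commute, and they have law $\gamma_0$ in the vacuum. Since $v^c=\frac12\sum_lm_lX_la$,

$$
e(v^c)=\sqrt{y_u(\varphi)}\;|\mathrm{vac}\rangle .
$$

Partition $\mathbb R^n$ into finitely many cells $I$, each a product of intervals. Let $\bar y_u(I)=\gamma_u(I)/\gamma_0(I)$, viewed also as a step function.

Let $E_I$ be the Kraus operators for measuring in turn which interval contains each left fluctuation operator. Define $E'_I$ in the same way on the right. Both converge strongly to $1_I(\varphi)$.

For the forward channel, perform the measurement $E_I$ and output a sample of $\gamma_0$ conditioned on $I$. On input $\kappa_{N,u}$, the output converges to $\bar y_u\gamma_0$.

For the reverse channel, given $x\in I$, prepare the normalized system marginal of $E'_Ia_N^{\otimes N}$. On input $\gamma_u$, the output is, up to $o(1)$, the system marginal of

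$$
\bigoplus_I\sqrt{\bar y_u(I)}\;E'_Ia_N^{\otimes N}.
$$

A measurement on the reference does not change the system marginal, so $\kappa_{N,u}$ is the system marginal of $\bigoplus_IE'_Iw_{N,u}^{\otimes N}$. The distance between these two vectors tends to $\|\sqrt{y_u}-\sqrt{\bar y_u}\|_{L^2(\gamma_0)}$.

Both errors vanish as the partition is refined and exhausts $\mathbb R^n$. Refining slowly with $N$ gives convergence on a countable dense set of $u$. On bounded sets,

$$
\|\rho_{N,u}^{\otimes N}-\rho_{N,u'}^{\otimes N}\|_1\le2\sqrt N\,\|a_{N,u}-a_{N,u'}\|_2\le c\,|u-u'|,
$$

and $G_u$ is continuous. The convergence is therefore uniform. ∎

The proof applies unchanged along any sequence of copy numbers tending to infinity.

## Appendix D: The Optimal Fidelity at Every Rate

We prove Theorem 1. At a point $\theta$, put $G_u=\mathcal G(Au,\Gamma)$ and $H_u=\mathcal G(\sqrt R\,Bu,\Sigma)$.

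### 1. Upper bound

Fix $\theta\in\Theta$. Since $\theta$ is a limit of interior points, we can choose $\theta_N\to\theta$ so slowly that, for each $u$, eventually $\theta_N+u/\sqrt N\in\Theta$.

Let $\Lambda_N\in\mathcal C$ be optimal up to $o(1)$. Apply Lemma 8 to obtain $S_N$ for $N$ copies of the input and $T_M$ for $M$ copies of the target. The channel $T_M\Lambda_NS_N$ lies in $\mathcal C$. For each $u$,

$$
F\big(T_M\Lambda_NS_N(G_u),H_u\big)\ge F_{\mathcal C}(N,M)-o(1).
$$

Integrating against $\pi_s$ and using dominated convergence gives $\limsup F_{\mathcal C}(N,M)\le\Phi_s$. As $s\to\infty$, Proposition 7 gives the bound $\mathcal F_{\mathcal C}(\theta,R)$.

### 2. Achievability

Fix $\delta\in(0,1)$ and $L>0$, and choose a Riemannian distance on the parameter manifold.

Perform ordinary tomography on $\lfloor\delta N\rfloor$ copies, obtaining a matrix with mean squared error $O(1/(\delta N))$. Let $\hat\theta\in\Theta$ minimize the distance from $\rho_{\hat\theta}$ to this matrix. By (A) and compactness, the inverse of $\theta\mapsto\rho_\theta$ is Lipschitz. Hence

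$$
\Pr\big[\mathrm{dist}(\hat\theta,\theta)>L/\sqrt N\big]\le\frac{c}{\delta L^2}
$$

for large $N$, uniformly in $\theta$.

For $\theta_0\in\Theta$, let $g_N(\theta_0)$ be the best worst-case fidelity over the parameters in $\Theta$ within $L/\sqrt N$ of $\theta_0$, using the remaining copies and channels in $\mathcal C$. We claim that

$$
\liminf_N\ \inf_{\theta_0}g_N(\theta_0)\ge\inf_\theta\mathcal F_{\mathcal C}(\theta,R)-\epsilon(\delta),\tag{D1}
$$

where $\epsilon(\delta)\to0$ as $\delta\to0$, independently of $L$.

By compactness, it suffices to consider subsequences of base points converging to some $\theta$. Apply the following channels in order:

1. Extraction, which maps the remaining copies to $\mathcal G(\sqrt{1-\delta}\,Au,\Gamma)$ up to $o(1)$, by Lemma 8.
2. The amplifier (G4) with $g=1/(1-\delta)$. Its output is close to $G_u$, with an error bounded in terms of $\delta$ and the input dimension alone.
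3. The Gaussian channel of a maximizer of Eq. (1). On $G_u$, it has fidelity $\mathcal F_{\mathcal C}(\theta,R)$ with $H_u$ for every $u$.
4. Reconstruction of $M$ target copies, again by Lemma 8.

The composition lies in $\mathcal C$ and proves Eq. (D1).

Choosing this channel according to $\hat\theta$ keeps the whole protocol in $\mathcal C$. By concavity, its fidelity is at least $1-c/(\delta L^2)$ times $\inf_{\theta_0}g_N(\theta_0)$, up to $o(1)$. Let $N\to\infty$, then $L\to\infty$, and finally $\delta\to0$. ∎

## Appendix E: The Product Formula

We prove Theorem 3. Parametrize the orbit near $\mathrm{diag}(p)$ by

$$
U=\exp\sum_{p_i>p_j}\big(w_{ij}|j\rangle\langle i|-\overline{w_{ij}}\,|i\rangle\langle j|\big),\qquad w_{ij}\in\mathbb C.
$$

To first order, the mean of $|i\rangle\langle j|$ is $(p_i-p_j)w_{ij}$ in the input and $(q_i-q_j)w_{ij}$ in the target.

The classical factors of both Gaussian models do not depend on $w$. They can be discarded or prepared exactly. The remaining problem is a product over pairs, each with its own parameter. By Lemma 5 and Proposition 7, the value is the product of the values for the pairs. Pairs with $q_i=q_j$ contribute one.

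Fix a pair with $q_i\ne q_j$, and write $r=r_{ij}$. Let $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. In the two quadratures of $|i\rangle\langle j|$,

$$
\Gamma=\frac{p_i+p_j}2I+\frac{p_i-p_j}2\,iJ,\qquad\Sigma=\frac{q_i+q_j}2I+\frac{q_i-q_j}2\,iJ .
$$

The constraint on the means forces $K=\pm\sqrt r\,I$. Put $Z=\mathrm{Re}\,\Omega-r\,\mathrm{Re}\,\Gamma$. For ALL and PPT, admissibility says that $Z\ge0$ and $\sqrt{\det Z}\ge\nu$, where

$$
\nu_{\rm ALL}=\tfrac12\big|(q_i-q_j)-r(p_i-p_j)\big|,\qquad\nu_{\rm PPT}=\tfrac12\big(|q_i-q_j|+r|p_i-p_j|\big).
$$

Take $\Omega_*=\Sigma+e_{ij}I$. It is admissible for the corresponding class. In the second case it is admissible even for MP, with $W=r\max(p_i,p_j)I$. If $e_{ij}=0$, its fidelity is one.

Suppose that $e_{ij}>0$. Then $\Omega_*$ has $Z=\nu I$. The target $\sigma$ and the state $\omega_*=\mathcal G(0,\Omega_*)$ are thermal, with occupations

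$$
m=\frac{\min(q_i,q_j)}{|q_i-q_j|},\qquad n=m+\frac{e_{ij}}{|q_i-q_j|}.
$$

Their fidelity is $\big[\sqrt{(n+1)(m+1)}-\sqrt{nm}\,\big]^{-1}$, which is the factor stated in Theorem 3.

To see that this is optimal, put $y=\sqrt{m(n+1)/[n(m+1)]}\in[0,1)$, and let $\hat k$ be the number operator. Measuring $\hat k$ and using Cauchy–Schwarz gives

$$
F(\omega,\sigma)^2\le\mathrm{Tr}[\omega\,y^{\hat k}]\ \mathrm{Tr}[\sigma\,y^{-\hat k}],
$$

with equality at $\omega_*$. When $m=0$, read $y^{\hat k}$ as the vacuum projector and the last factor as one.

The operator $y^{\hat k}$ is proportional to a thermal state. So for $\omega=\mathcal G(0,\Omega)$, the first trace is a constant times $\det(cI+Z)^{-1/2}$, with $c>0$ independent of $Z$. Finally,

$$
\sqrt{\det(cI+Z)}\ge c+\sqrt{\det Z}\ge c+\nu,
$$

with equality at $Z=\nu I$. Thus $\Omega_*$ is optimal for ALL and for PPT, respectively, and hence also for MP. ∎

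## Appendix F: Wrong-Way Conversion Versus Measurement

We prove Theorem 4. By Theorem 1 and (G3), a rate $R$ has vanishing error exactly when, at every $\theta$, some pair $(K,\Sigma)$ with $KA=\sqrt R\,B$ is admissible. The conjugate target has data $(\overline\Sigma,B)$. Write $Q=K\Gamma K^T$.

### 1. General inequalities

The inequalities $R_{\rm MP}\le R_{\rm PPT}\le\min\{R_{\rm ALL},R_{\rm WW}\}$ follow from Table I.

If $(K,\Sigma)$ is admissible for PPT, then $Q\le\Sigma$ and $\overline Q\le\Sigma$. Since $\overline Q\ge0$, this gives

$$
\tfrac12Q\le\mathrm{Re}\,Q\le\Sigma .
$$

So $(K/\sqrt2,\Sigma)$ is admissible for MP, at rate $R/2$.

### 2. D-invariant inputs

Write $K=(K_0,K_1)$. The constraint on the means fixes $K_0=\sqrt R\,BA_0^{-1}$. The block $K_1$ only adds a positive term to $Q$, so we may set it to zero. The same $K$ then serves for the direct and the wrong-way task. Hence $R_{\rm PPT}=\min\{R_{\rm ALL},R_{\rm WW}\}$.

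Suppose also that $\ell\le2$, and that $Q,\overline Q\le\Sigma$. The matrix $Q$ is supported on the complexification $\mathcal V$ of the range of $K_0$. If $\dim\mathcal V\le1$, then $Q$ is real, and we take $W=Q$.

Otherwise, let $H$ be the largest positive matrix supported on $\mathcal V$ with $H\le\Sigma$. This is the shorted operator, which always exists [22]. Then $Q,\overline Q\le H$. In a real basis of $\mathcal V$, write

$$
Q=X+isJ,\qquad H=X+Z+itJ,
$$

with $X$ and $Z$ real symmetric. The two inequalities give $Z\ge0$ and $\sqrt{\det Z}\ge|s|+|t|$. Therefore the real matrix

$$
W=X+\frac{|s|}{|s|+|t|}\,Z
$$

satisfies $Q\le W\le H\le\Sigma$, where we take $W=X$ if $s=t=0$. Thus $R_{\rm MP}=R_{\rm PPT}$.

We can also verify the RLD conditions stated in the main text, for any $\ell$. For full-rank families, put $\mathcal I=A^T\Gamma^{-1}A$ and $\mathcal I'=B^T\Sigma^{-1}B$. Then $Q=R\,B\mathcal I^{-1}B^T$. By Schur complements, $Q\le\Sigma$ is equivalent to $R\,\mathcal I'\le\mathcal I$.

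A real $W$ with $Q\le W\le\Sigma$ gives the real matrix $V=R\,B^TW^+B$ with $R\,\mathcal I'\le V\le\mathcal I$. Conversely, such a $V$ gives $W=R\,BV^+B^T$. Here $+$ denotes the pseudoinverse.

### 3. The factor two is optimal

For $0<\lambda<1$, let $\varrho(x,y)$ be the qubit with Bloch vector $\lambda\big(x,y,\sqrt{1-x^2-y^2}\big)$. On a small closed ball around $0\in\mathbb R^4$, define

$$
\rho_\theta=\varrho(\theta_1,\theta_2)\otimes\varrho(\theta_3,\theta_4),\qquad\sigma_\theta=\varrho(\theta_1,\theta_3)\otimes\varrho(\theta_4,\theta_2).
$$

The task is to pair the four parameters differently.

Both families are D-invariant. Their relevant blocks consist of the Pauli operators transverse to the two Bloch vectors, and the admissibility conditions reduce to these blocks. At $\theta=0$, we have $K_0=\sqrt R\,I$ and

$$
\Gamma_0=I+i\lambda S,\qquad\Sigma_0=I+i\lambda T,\qquad S=\epsilon_{12}+\epsilon_{34},\quad T=\epsilon_{13}+\epsilon_{42},
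$$

where $\epsilon_{jk}=|j\rangle\langle k|-|k\rangle\langle j|$.

These matrices satisfy $S^2=T^2=-I$ and $ST=-TS$. So $i(\pm T-RS)$ has eigenvalues $\pm\sqrt{1+R^2}$, and the PPT condition is

$$
1-R\ge\lambda\sqrt{1+R^2}.\tag{F1}
$$

For MP, suppose that $R\,\Gamma_0\le W\le\Sigma_0$ with $W$ real. Take traces against the positive matrices $I+iS$ and $I-iT$. This gives

$$
4R(1+\lambda)\le\mathrm{Tr}\,W\le4(1-\lambda),
$$

so $R_{\rm MP}\le(1-\lambda)/(1+\lambda)$.

The largest rate allowed by the PPT condition is continuous in $\theta$, because $\Sigma_0>0$. As the ball shrinks, $R_{\rm PPT}$ therefore approaches the largest solution of Eq. (F1). This solution is $(1-\lambda)(1+o(1))$ as $\lambda\to1$.

Taking $\lambda$ close to one and then a sufficiently small ball makes $R_{\rm MP}/R_{\rm PPT}$ arbitrarily close to $1/2$. ∎
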